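\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\allowdisplaybreaks

\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}

\title{Minimax Dynamic Regret with Switching Cost\\ for Online Decision Making with Lookahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online decision making with convex losses and switching cost $\norm{x_{t+1}-x_t}^\sigma$, $1\le\sigma\le2$. For a learner that sees the current loss before acting, Zhao et al.\ (2019) bounded the dynamic regret by $O(T^{\frac1{\sigma+1}}D^{\frac{\sigma}{\sigma+1}})$, where $T$ is the number of rounds and $D\ge1$ bounds the path length of the comparator. We show that the minimax rate is $T^{1-\sigma/2}(1+D)^{\sigma/2}$. We then determine the rate for a learner that sees $W$ losses, the current one included. In Euclidean space, for all $1\le W\le T/2$, it is
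\[
\Theta\Big(\min\Big\{T^{1-\sigma/2}\Big(\frac{1+D}{W}\Big)^{\sigma/2},\ \frac{T}{W^{\sigma}}\Big\}\Big).
\]
One deterministic algorithm attains this rate for all $D$ at once. It needs no smoothness, Lipschitz continuity or strong convexity of the losses, and its bound has no logarithmic or dimensional factor. For $\sigma=1$ and $\sigma=2$, this improves the known path-length bounds by factors of $\sqrt W$ and $W$. We also determine how the minimax rate depends on the Lipschitz constant of the losses.
\end{abstract}

\noindent\textbf{Keywords:} online algorithms, dynamic regret, switching cost, prediction window, minimax lower bound.

\section{Introduction}\label{sec:intro}

In online decision making with switching cost, a learner pays for each decision and also for changing it. The problem has several settings, which differ in what the learner knows when it picks the decision $x_t$.
\begin{itemize}
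\item In Online Convex Optimization (OCO), it knows the past losses $f_1,\dots,f_{t-1}$.
\item In the setting of Online Algorithms (OA), it also knows $f_t$.
\item In OA with a window of length $W$, it knows $f_1,\dots,f_{t+W-1}$. Plain OA is the case $W=1$.
\end{itemize}

Zhao et al.\ \cite{zhao} introduced dynamic regret with the switching cost $\norm{x_{t+1}-x_t}^\sigma$, $1\le\sigma\le2$. For a budget of dynamics $D\ge1$, they proved that mirror descent has regret $O(T^{\frac1{\sigma+1}}D^{\frac\sigma{\sigma+1}})$ in OA, whereas the rate in OCO does not depend on $\sigma$. They gave no lower bound for OA, and they left adaptation to an unknown $D$ as future work.

Sharper results are available at the two ends of the range of $\sigma$. The regret in OA is $\Theta(\sqrt{T(1+D)})$ for $\sigma=1$ \cite{zhang21} and $O(1+D)$ for $\sigma=2$ \cite{goel,zhang26}. With a window, regret $O(T/W)$ is possible for $\sigma=1$ \cite{chc}. For general convex losses, the bounds known to us thus use either a small budget or a long window, but not both. This leaves two questions.
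\begin{itemize}
\item \emph{What is the best possible dynamic regret in OA for each $\sigma$, and can it be reached without knowing $D$?}
\item \emph{How much does a longer window reduce it?}
\end{itemize}

We answer both up to constant factors. Our contributions are the following.
\begin{itemize}
\item For OA, we improve the bound of \cite{zhao} to $O(T^{1-\sigma/2}(1+D)^{\sigma/2})$ under the same assumptions. We also obtain this bound without knowing $D$, for losses that are merely convex.
\item For a window of length $W$, we divide this bound by a further $W^{\sigma/2}$. In Euclidean space the same algorithm has regret $O(T/W^\sigma)$ against the unrestricted offline optimum. This is our main upper bound.
\item We prove a matching lower bound for all $\sigma$, all $D$ and all $W\le T/2$. It holds for randomized methods and affine losses, and it is tight in the Lipschitz constant as well.
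\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:form} describes the problem and the algorithms. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} lists open questions. All proofs are in the appendix.

\section{Related work}\label{sec:related}

\subsection{Competitive ratio and regret with a window}
Averaging Fixed Horizon Control \cite{afhc} averages plans computed on shifted windows and has competitive ratio $1+O(1/W)$. Committed Horizon Control \cite{chc} generalizes it, and has regret $O(T/W)$ for $\sigma=1$ when predictions are exact. Other work on the competitive ratio combines a window with regularization \cite{rla} or treats non-convex losses \cite{sfhc}. We borrow the idea of averaging overlapping plans from this line of work.

For $\sigma=2$ and smooth, strongly convex losses, Li, Qu and Li \cite{lqli} show that the regret decays exponentially in $W$. Senapati et al.\ \cite{senapati} give proximal and alternating minimization variants. These methods simulate $W$ iterations of an offline solver. Simulating Nesterov's method in this way gives $O(T/W^2)$ for smooth convex losses, so we do not claim that special case as new.

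\subsection{Dynamic regret and switching cost}
Path-length bounds on dynamic regret begin with Zinkevich \cite{zinkevich}. Ader \cite{ader} attains the optimal OCO rate without knowing the path length. In OA with $\sigma=1$, Chen, Goel and Wierman \cite{obd} prove $O(\sqrt{TD})$ for a known budget. Zhang et al.\ \cite{zhang21,zhang26} remove the need to know it, by an algorithm called Lookahead SAder, and prove a matching lower bound. For $\sigma=2$, the paper \cite{zhang26} extracts an $O(1+D)$ bound from the analysis of Goel et al.\ \cite{goel} and proves it for general convex losses.

These papers and \cite{zhao} are the closest to ours. Our Algorithm~\ref{alg:base} is Lookahead SAder with a mirror map and with parameters that depend on $\sigma$. Its analysis pays for movement with the negative quadratic term of a proximal step, a device taken from \cite{obd,goel,zhang21}. Our lower bound builds on the standard construction with random signs and piecewise constant comparators \cite{ader,zhao}.

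Recent work on time-varying movement costs \cite{qiu,jacobsen} and on strongly convex losses \cite{lizhang} concerns OCO, where the current loss is hidden.

\section{Preliminaries}\label{sec:prelim}

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c}
\hline
Window & $\sigma$ & Best earlier bound known to us & Minimax rate (this paper)\\
\hline\hline
$1$ & $1$ & $\Theta(\sqrt{TK})$ \cite{zhang21} & $\sqrt{TK}$\\
$1$ & $(1,2)$ & $O(T^{\frac1{\sigma+1}}K^{\frac\sigma{\sigma+1}})$ \cite{zhao} & $T^{1-\sigma/2}K^{\sigma/2}$\\
$1$ & $2$ & $O(K)$ \cite{goel,zhang26} & $K$\\
\hline
$W$ & $1$ & $O(\min\{\sqrt{TK},T/W\})$ \cite{zhang21,chc} & $\min\{\sqrt{TK/W},\,T/W\}$\\
$W$ & $(1,2)$ & $O(T^{\frac1{\sigma+1}}K^{\frac\sigma{\sigma+1}})$ \cite{zhao} & $\min\{T^{1-\sigma/2}(K/W)^{\sigma/2},\,T/W^\sigma\}$\\
$W$ & $2$ & $O(\min\{K,T/W^2\})$, see Section~\ref{sec:related} & $\min\{K/W,\,T/W^2\}$\\
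\hline
\end{tabular}
\caption{Dynamic regret for convex losses on a Euclidean domain of unit diameter. Here $K=1+D\le T$ and $W\le T/2$.}
\label{tab:rates}
\end{table}

\subsection{Online algorithms with a window}
Let $\Xcal\subset\RR^d$ be the decision set, and let $f_1,\dots,f_T:\Xcal\to\RR$ be the losses. A method \emph{has window $W$} if its decision $x_t$ depends only on the losses $f_s$ with $s<t+W$ and on its own randomness. We write $\Acal_W$ for the set of such methods. As in \cite{zhao}, the horizon $T$ is known.

\subsection{Dynamic regret with switching cost}
Fix a norm $\norm\cdot$ and $\sigma\in[1,2]$. The total cost and the path length of a sequence $x\in\Xcal^T$ are
\[
\cost(x)=\sum_{t=1}^Tf_t(x_t)+\sum_{t=1}^{T-1}\norm{x_{t+1}-x_t}^\sigma,
\qquad P(x)=\sum_{t=1}^{T-1}\norm{x_{t+1}-x_t}.
\]
The two sums in $\cost(x)$ are the operating cost and the switching cost. Following \cite{zhao}, a method $A$ that plays $x$ has dynamic regret
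\[
\Rcal_D^A=\cost(x)-\min\{\cost(y):y\in\Xcal^T,\ P(y)\le D\}.
\]

\subsection{Notations and assumptions}
We write $\norm\cdot_*$ for the dual norm and $\Delta x_t=x_{t+1}-x_t$. The Bregman divergence of $\Phi$ is $B_\Phi(u,v)=\Phi(u)-\Phi(v)-\ip{\nabla\Phi(v),u-v}$. An \emph{absolute} constant depends on nothing, not even on $\sigma$.

\begin{Assumption}\label{ass:basic}
The following conditions hold throughout.
\begin{itemize}
\item $\Xcal$ is compact and convex, with diameter $R>0$.
\item Each $f_t:\Xcal\to\RR$ is convex and lower semicontinuous.
\item We are given a differentiable function $\Phi$ and a number $\kappa\ge1$ such that, for all $u,v\in\Xcal$,
\[
B_\Phi(u,v)\ge\tfrac12\norm{u-v}^2,\qquad \norm{\nabla\Phi(u)-\nabla\Phi(v)}_*\le\kappa R .
\]
\end{itemize}
\end{Assumption}

This is weaker than the assumption of \cite{zhao}. The mirror map there is $\mu$-strongly convex with gradients bounded by $G$, so dividing it by $\mu$ gives $\kappa=2G/(\mu R)$. The next condition is needed only for comparators with a long path.

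\begin{Assumption}\label{ass:smooth}
There is $S\ge1$ such that $\norm{u+v}^\sigma+\norm{u-v}^\sigma\le2\norm u^\sigma+2S\norm v^\sigma$ for all $u,v\in\RR^d$.
\end{Assumption}

If the norm comes from an inner product, both assumptions hold with $\Phi=\frac12\norm\cdot^2$ and $\kappa=S=1$. Indeed, by concavity and the parallelogram law, the left side in Assumption~\ref{ass:smooth} is at most $2(\norm u^2+\norm v^2)^{\sigma/2}\le2\norm u^\sigma+2\norm v^\sigma$. This covers the Euclidean and Mahalanobis distances. For $\sigma=1$, every norm satisfies Assumption~\ref{ass:smooth} with $S=1$.

\paragraph{Normalization.} Replace $\Xcal$, $f_t$ and $\Phi$ by $\Xcal/R$, $R^{-\sigma}f_t(R\,\cdot)$ and $R^{-2}\Phi(R\,\cdot)$. This divides costs by $R^\sigma$, path lengths by $R$, and Lipschitz constants by $R^{\sigma-1}$. It does not change $\kappa$ or $S$. We therefore write Algorithms~\ref{alg:base} and~\ref{alg:window} for $R=1$.

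\section{Dynamic regret with generalized switching cost and a window}\label{sec:form}

\subsection{Formulation}
\begin{Definition}
For $G\in(0,\infty]$, the minimax dynamic regret is
\[
\Rcal^\ast(T,D,W,G)=\inf_{A\in\Acal_W}\ \sup_{f_1,\dots,f_T}\ \EE\,\Rcal_D^A,
\]
where the supremum is over $G$-Lipschitz losses that satisfy Assumption~\ref{ass:basic}.
\end{Definition}

The value $G=\infty$ imposes no Lipschitz condition. Our bounds are expressed through
\begin{equation}\label{eq:Lambda}
\Lambda(T,K,W)=T\min\Big\{\frac K{TW},\frac1{W^2}\Big\}^{\sigma/2}.
\end{equation}
The minimum is attained by its first entry exactly when $K\le T/W$.

\subsection{Novelty of the approach}
It is natural to merge about $W$ rounds into a block and run an OA method on the blocks. Two things go wrong. First, a jump of length $r$ between blocks costs $r^\sigma$, while the rate \eqref{eq:Lambda} allows only about $W^{1-\sigma}r^\sigma$. Second, the comparator moves inside a block. Replacing it by a constant there can increase its operating cost by an arbitrary amount.

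We avoid both problems by changing the loss of a block. The loss of a point $z$ is the value of the best local plan through $z$, where the plan pays tapered costs and a penalty on its path length. This loss is convex. The penalty pays for blending neighboring plans, so the problem reduces to OA with about $T/W$ rounds and switching weight about $W^{1-\sigma}$ (Lemma~\ref{lem:glue}).

The penalty is too expensive for comparators with a long path. For them we use two sweeps of exact minimization on staggered intervals, as in the Schwarz alternating method \cite{lions}. The sweeps never increase the cost. We show that, from \emph{any} starting sequence, they end within $O(T/W^\sigma)$ of the offline optimum (Lemma~\ref{lem:sweep}). One algorithm therefore attains both entries of \eqref{eq:Lambda}.

\subsection{Algorithm}
The method MD-OA of \cite{zhao} starts from any $x_0\in\Xcal$ and plays
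\[
x_t=\argmin_{u\in\Xcal}\ \ip{\nabla f_t(x_{t-1}),u}+\frac1\gamma B_\Phi(u,x_{t-1}).
\]
Algorithm~\ref{alg:base} uses $f_t$ itself in place of its linearization and, like \cite{zhang21,zhang26}, averages over a grid of learning rates.

\begin{algorithm}[h]
\caption{AMD-OA: Adaptive Mirror Descent for OA ($R=1$).}\label{alg:base}
\begin{algorithmic}[1]
\Require The horizon $T$ and any point $x_0\in\Xcal$.
\State For $i=0,\dots,\lfloor\log_2\sqrt T\rfloor$, set $\delta_i=2^i\sqrt{\kappa/T}$, $\gamma_i=\delta_i^{2-\sigma}/4$ and $x_0^i=x_0$.
\State Set $\beta=T^{\sigma/2-1}$, and let $w_0$ be the probability vector with $w_0^i\propto2^{-i}$.
\For{$t=1,\dots,T$}
\State Observe $f_t$.
\State $x_t^i=\argmin_{u\in\Xcal}f_t(u)+\gamma_i^{-1}B_\Phi(u,x_{t-1}^i)$ for each $i$.
\State $\ell_t^i=f_t(x_t^i)+2\norm{x_t^i-x_{t-1}^i}^\sigma$ for each $i$.
\State Let $w_t$ be the probability vector with $w_t^i\propto w_{t-1}^i\exp(-\beta\ell_t^i)$.
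\State Play $x_t=\sum_iw_t^ix_t^i$.
\EndFor
\end{algorithmic}
\end{algorithm}

For a window $4\le W\le T$, put
\[
m=\lfloor W/4\rfloor,\qquad n=2\lceil T/(2m)\rceil,\qquad \lambda=m^{1-\sigma}.
\]
Extend time to $\{0,\dots,nm\}$ by setting $f_t=0$ for $t=0$ and for $t>T$. The cost on the extended horizon is
\[
F(x)=\sum_{t=0}^{nm}f_t(x_t)+\sum_{t=0}^{nm-1}\norm{\Delta x_t}^\sigma .
\]
For $0\le j\le n$, let $I_j=\{t\in\{0,\dots,nm\}:|t-jm|\le m\}$ and $\phi_j(t)=\max\{0,1-|t-jm|/m\}$. Then $\sum_j\phi_j(t)=1$ for $0\le t\le nm$. For a plan $a\in\Xcal^{I_j}$ and a point $z\in\Xcal$, define
\begin{align}
H_j(a)&=\sum_{t\in I_j}\phi_j(t)f_t(a_t)+\sum_{t:\ t,t+1\in I_j}\Big(\phi_j(t)\norm{\Delta a_t}^\sigma+4\lambda\norm{\Delta a_t}\Big),\nonumber\\
h_j(z)&=\lambda^{-1}\min\{H_j(a):a\in\Xcal^{I_j},\ a_{jm}=z\}.\label{eq:h}
\end{align}
The function $H_j$ is finite, convex and lower semicontinuous on a compact convex set. Hence the minimum is attained, and $h_j$ is finite, convex and lower semicontinuous on $\Xcal$.

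\begin{algorithm}[h]
\caption{WMD-OA: Windowed Mirror Descent for OA ($R=1$).}\label{alg:window}
\begin{algorithmic}[1]
\Require The horizon $T$ and the window $W$. If $W\le3$, run Algorithm~\ref{alg:base} instead.
\State Run Algorithm~\ref{alg:base} with horizon $n+1$ on $h_0,\dots,h_n$. Call its decisions $z_0,\dots,z_n$.
\State Let $b$ minimize $F$ subject to $b_{jm}=z_j$ for all even $j$. \Comment{\emph{First sweep.}}
\State Let $x$ minimize $F$ subject to $x_{jm}=b_{jm}$ for all odd $j$. \Comment{\emph{Second sweep.}}
\State Play $x_1,\dots,x_T$, computing each quantity when it is first needed.
\end{algorithmic}
\end{algorithm}

We check that Algorithm~\ref{alg:window} has window $W$. Each sweep splits at its pinned times into independent problems, and we break ties in each of them by a fixed rule. The point $z_j$ depends only on $f_s$ with $s<(j+1)m$. So $b$ on $[2im,(2i+2)m]$ depends only on $f_s$ with $s<(2i+3)m$. The same then holds for $x$ on $[(2i-1)m,(2i+1)m]\cap[0,nm]$. Every $t$ in this interval satisfies $(2i+3)m\le t+4m\le t+W$.

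In every $m$ rounds, the algorithm solves $O(\log T)$ convex programs, each in $O(md)$ variables.

\section{Theoretical analysis}\label{sec:theory}

\subsection{New bounds for dynamic regret with switching cost}
We begin with the setting and the algorithm of \cite[Theorem 1]{zhao}, and change only the learning rate.

\begin{Theorem}\label{thm:md}
Suppose that Assumption~\ref{ass:basic} holds and each $f_t$ has an $L$-Lipschitz gradient. Let $Q=\kappa R(R+D)$ and $\gamma=\big(L+2(T/Q)^{1-\sigma/2}\big)^{-1}$. Then
\[
\Rcal_D^{\text{\rm MD-OA}}\le3\,T^{1-\sigma/2}Q^{\sigma/2}+LQ .
\]
\end{Theorem}

\begin{Remark}
No path is longer than $RT$, so we may assume $D\le RT$. The bound is then $O(T^{1-\sigma/2}(1+D)^{\sigma/2})$. For $D\ge1$, it is smaller than that of \cite{zhao} by a factor of order $(T/D)^{\frac{\sigma(\sigma-1)}{2(\sigma+1)}}$. For $\sigma=3/2$ and fixed $D$, the regret drops from $T^{2/5}$ to $T^{1/4}$.
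\end{Remark}

Neither the smoothness of the losses nor the knowledge of $D$ is necessary.

\begin{Theorem}\label{thm:base}
Under Assumption~\ref{ass:basic}, the decisions $x$ of Algorithm~\ref{alg:base} satisfy, for every $y\in\Xcal^T$ and with $K=1+P(y)/R$,
\[
\cost(x)-\sum_{t=1}^Tf_t(y_t)\le13\,R^\sigma\,T^{1-\sigma/2}(\kappa K)^{\sigma/2}.
\]
\end{Theorem}

Our main upper bound covers every window.

\begin{Theorem}\label{thm:window}
Let $1\le W\le T$, and let $x$ be the decisions of Algorithm~\ref{alg:window}. Under Assumption~\ref{ass:basic}, the following hold for every $y\in\Xcal^T$, with $K=1+P(y)/R$.
\begin{itemize}
\item[(a)] If $K\le T/W$, then
\[
\cost(x)-\cost(y)\le200\,\kappa^{\sigma/2}R^\sigma\,T^{1-\sigma/2}(K/W)^{\sigma/2}.
\]
\item[(b)] If Assumption~\ref{ass:smooth} holds, then for every value of $K$,
\[
\cost(x)-\cost(y)\le750\max\{\kappa^{\sigma/2},S\}\,R^\sigma\,T/W^\sigma .
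\]
\end{itemize}
In particular, for an inner product norm, $\Rcal_D^{\text{\rm WMD-OA}}\le750R^\sigma\Lambda(T,1+D/R,W)$ for all $D\ge0$ simultaneously.
\end{Theorem}

\begin{Remark}
Take $\sigma=1$, fixed $D$ and $W=\sqrt T$. The bounds of \cite{zhang21,zhang26} and of \cite{chc} are both of order $\sqrt T$, while Theorem~\ref{thm:window} gives $T^{1/4}$. Table~\ref{tab:rates} shows the other cases. A charge $\norm{x_1-x_0}^\sigma$ for leaving a common starting point is also covered, since it can be added to $f_1$.
\end{Remark}

The next theorem shows that these rates cannot be improved.

\begin{Theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Take any norm, any compact convex $\Xcal$ of diameter $R>0$, and any $D\ge0$, $G\in(0,\infty]$ and $1\le W\le T/2$. Then
\begin{equation}\label{eq:full}
\Rcal^\ast(T,D,W,G)\ge c\min\Big\{R^\sigma\Lambda\big(T,1+\tfrac DR,W\big),\ \ T^{\frac1{\sigma+1}}\big(GR(R+D)\big)^{\frac\sigma{\sigma+1}},\ \ GRT\Big\},
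\end{equation}
even if the losses are required to be affine. The minimum is at least $\min\{1,GR^{1-\sigma}\}$ times its first entry.
\end{Theorem}

\begin{Corollary}\label{cor:minimax}
For an inner product norm and $1\le W\le T/2$, the minimax regret $\Rcal^\ast(T,D,W,G)$ equals the minimum in \eqref{eq:full} up to absolute constant factors.
\end{Corollary}

\begin{Remark}
For fixed $G$, $R$, $L$ and $\kappa$, Theorem~\ref{thm:lower} also shows that the rates of Theorems~\ref{thm:md}, \ref{thm:base} and~\ref{thm:window}(a) are optimal in every norm.
\end{Remark}

\subsection{Insights}
In this subsection the norm is Euclidean, $R=1$ and $K=1+D\le T$.

\textbf{The exponent of the switching cost changes the difficulty of OA.} Zhao et al.\ \cite{zhao} drew this conclusion from an upper bound for one algorithm. Theorems~\ref{thm:base} and~\ref{thm:lower} prove it for the problem itself. The optimal regret per round is $(\sqrt{K/T})^\sigma$, which is the switching cost of one step of length $\sqrt{K/T}$.

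\textbf{The value of the window changes at $W=T/K$.} The ratio $T/K$ is roughly the time that the comparator takes, on average, to cross the domain. For shorter windows the regret decays like $W^{-\sigma/2}$. For longer windows it decays like $W^{-\sigma}$, and the budget no longer affects the rate. In particular, the exponential decay proved in \cite{lqli} does not extend to general convex losses.

\textbf{The exponents of \cite{zhao} are the right ones for weak losses.} For $W=1$, the middle entry of \eqref{eq:full} is the smallest exactly when $(K/T)^{\sigma}\le G\le(K/T)^{(\sigma-1)/2}$. By rescaling, this is the regime of a heavily weighted switching cost.

\section{Conclusion and future work}\label{sec:conclusion}
For inner product norms, we have determined the minimax dynamic regret with switching cost $\norm\cdot^\sigma$ as a function of the horizon, the budget, the window and the Lipschitz constant. The rate $\Lambda$ is attained without knowing the budget. This answers, for OA and every $\sigma\in[1,2]$, the question on adaptivity raised in \cite{zhao}.

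Some questions remain. We do not determine the rate when $1+D/R>T/W$ and the norm violates Assumption~\ref{ass:smooth}. Our upper bound for the middle entry of \eqref{eq:full} uses the values of $D$ and $G$. Finally, Algorithm~\ref{alg:window} uses exact predictions and solves convex programs exactly. It would be useful to reach the same rate with a few gradient steps per round, and to allow prediction errors.

\appendix
\section*{Proofs}
We normalize $R=1$, except in Lemma~\ref{lem:prox} and in the proof of Theorem~\ref{thm:md}.

\begin{Lemma}\label{lem:scalar}
Let $r,s\ge0$ and $\delta>0$.
\begin{itemize}
\item[(i)] $r^\sigma\le\delta^{\sigma-2}r^2+\delta^\sigma$.
\item[(ii)] If $s\le\delta$, then $(r+s)^\sigma\le r^\sigma+2\delta^{\sigma-1}r+s^\sigma$.
\end{itemize}
\end{Lemma}
\begin{proof}
In (i), the first term on the right suffices if $r\ge\delta$, and the second suffices otherwise. For (ii), the function $v\mapsto v^{\sigma-1}$ is nondecreasing and subadditive on $(0,\infty)$. Hence
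\[
(r+s)^\sigma-r^\sigma-s^\sigma=\sigma\int_0^r\big((v+s)^{\sigma-1}-v^{\sigma-1}\big)\,dv\le\sigma r\delta^{\sigma-1}.\qedhere
\]
\end{proof}

The next lemma is the standard analysis of a proximal mirror step, with the quadratic term kept.

\begin{Lemma}\label{lem:prox}
Let $g_1,\dots,g_T:\Xcal\to\RR$ be convex and lower semicontinuous. Let $\gamma>0$, $x_0\in\Xcal$ and $x_t=\argmin_{u\in\Xcal}g_t(u)+\gamma^{-1}B_\Phi(u,x_{t-1})$. For every $y\in\Xcal^T$,
\[
\sum_{t=1}^T\Big(g_t(x_t)-g_t(y_t)+\frac1{2\gamma}\norm{x_t-x_{t-1}}^2\Big)\le\frac{\kappa R(R+P(y))}\gamma .
\]
\end{Lemma}
\begin{proof}
Compare $x_t$ with $x_t+s(y_t-x_t)$, use the convexity of $g_t$, and let $s\downarrow0$. This gives
\begin{align*}
\gamma\big(g_t(x_t)-g_t(y_t)\big)&\le\ip{\nabla\Phi(x_t)-\nabla\Phi(x_{t-1}),y_t-x_t}\\
&=B_\Phi(y_t,x_{t-1})-B_\Phi(y_t,x_t)-B_\Phi(x_t,x_{t-1}).
\end{align*}
Since $B_\Phi(x_t,x_{t-1})\ge\frac12\norm{x_t-x_{t-1}}^2$, the sum in the lemma is at most $1/\gamma$ times
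\begin{equation}\label{eq:tele}
B_\Phi(y_1,x_0)+\sum_{t=1}^{T-1}\big(B_\Phi(y_{t+1},x_t)-B_\Phi(y_t,x_t)\big).
\end{equation}
For $u,u',v\in\Xcal$,
\[
B_\Phi(u',v)-B_\Phi(u,v)=\ip{\nabla\Phi(u')-\nabla\Phi(v),u'-u}-B_\Phi(u,u')\le\kappa R\norm{u'-u}.
\]
Taking $u=v$ also gives $B_\Phi(u',v)\le\kappa R^2$. So \eqref{eq:tele} is at most $\kappa R^2+\kappa RP(y)$.
\end{proof}

\begin{Lemma}[Reduction to OA]\label{lem:glue}
The losses $h_j$ in \eqref{eq:h} have the following properties.
\begin{itemize}
\item[(i)] For every $y\in\Xcal^{\{0,\dots,nm\}}$, we have $\lambda\sum_{j=0}^nh_j(y_{jm})\le F(y)+8\lambda P(y)$.
\item[(ii)] For all $z_0,\dots,z_n\in\Xcal$, there is a sequence $\tilde x$ in $\Xcal$ with $\tilde x_{jm}=z_j$ for all $j$ and
\[
F(\tilde x)\le\lambda\Big(\sum_{j=0}^nh_j(z_j)+\sum_{j=0}^{n-1}\norm{\Delta z_j}^\sigma\Big).
\]
\end{itemize}
\end{Lemma}
\begin{proof}
If $jm\le t<(j+1)m$, the pair $\{t,t+1\}$ lies in $I_j$ and $I_{j+1}$ and in no other $I_i$. Moreover, $\phi_j(t)+\phi_{j+1}(t)=1$. Hence $\sum_jH_j(y|_{I_j})=F(y)+8\lambda P(y)$, which proves (i).

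For (ii), let $a^j$ attain the minimum that defines $h_j(z_j)$, and put $\tilde x_t=\sum_{j:\,t\in I_j}\phi_j(t)a_t^j$. Then $\tilde x_t\in\Xcal$ and $\tilde x_{jm}=z_j$. By convexity,
\begin{equation}\label{eq:oper}
f_t(\tilde x_t)\le\sum_{j:\,t\in I_j}\phi_j(t)f_t(a_t^j).
\end{equation}

Fix $j<n$. In this paragraph, $t$ ranges over $jm\le t<(j+1)m$. We have $\Delta\tilde x_t=v_t+e_t/m$, where
\[
v_t=\phi_j(t)\Delta a_t^j+\phi_{j+1}(t)\Delta a_t^{j+1},\qquad e_t=a_{t+1}^{j+1}-a_{t+1}^j .
\]
Since $\norm{e_t}\le1$, Lemma~\ref{lem:scalar}(ii) with $\delta=1/m$ gives
\[
\norm{\Delta\tilde x_t}^\sigma\le\norm{v_t}^\sigma+2\lambda\norm{v_t}+m^{-\sigma}\norm{e_t}^\sigma .
\]
Let $p_j=\sum_t(\norm{\Delta a_t^j}+\norm{\Delta a_t^{j+1}})$, so that $\sum_t\norm{v_t}\le p_j$. Because $a^j_{jm}=z_j$ and $a^{j+1}_{(j+1)m}=z_{j+1}$, the triangle inequality gives $\norm{e_t}\le\norm{\Delta z_j}+p_j$. Both $\norm{e_t}$ and $\norm{\Delta z_j}$ lie in $[0,1]$, where $r\mapsto r^\sigma$ is increasing and $2$-Lipschitz. Thus $\norm{e_t}^\sigma\le\norm{\Delta z_j}^\sigma+2p_j$. Sum over the $m$ values of $t$ and apply convexity to $\norm{v_t}^\sigma$:
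\begin{equation}\label{eq:switch}
\sum_t\norm{\Delta\tilde x_t}^\sigma\le\sum_t\Big(\phi_j(t)\norm{\Delta a_t^j}^\sigma+\phi_{j+1}(t)\norm{\Delta a_t^{j+1}}^\sigma\Big)+4\lambda p_j+\lambda\norm{\Delta z_j}^\sigma .
\end{equation}

Finally, $\sum_jp_j$ is the total path length of the plans $a^0,\dots,a^n$. Summing \eqref{eq:oper} over all times and \eqref{eq:switch} over $j$ therefore gives $F(\tilde x)\le\sum_jH_j(a^j)+\lambda\sum_j\norm{\Delta z_j}^\sigma$.
\end{proof}

\begin{Lemma}\label{lem:swap}
Suppose that Assumption~\ref{ass:smooth} holds. Let $\vartheta\in(0,1)$ and $\tau=2\min\{\vartheta,1-\vartheta\}$. For all $u,v,e\in\RR^d$,
\[
\norm{\vartheta u+(1-\vartheta)v+e}^\sigma+\norm{(1-\vartheta)u+\vartheta v-e}^\sigma\le\norm u^\sigma+\norm v^\sigma+2S\tau^{1-\sigma}\norm e^\sigma .
\]
\end{Lemma}
\begin{proof}
Put $o=(u+v)/2$, $r=(u-v)/2$ and $\Psi(w)=\norm{o+w}^\sigma+\norm{o-w}^\sigma$. The function $\Psi$ is convex and even, so $\Psi(0)\le\Psi(r)=\norm u^\sigma+\norm v^\sigma$. The left side of the claim is $\Psi((2\vartheta-1)r+e)$, and $|2\vartheta-1|=1-\tau$. By convexity and Assumption~\ref{ass:smooth}, it is at most
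\[
(1-\tau)\Psi(r)+\tau\Psi(e/\tau)\le(1-\tau)\Psi(r)+\tau\Psi(0)+2S\tau^{1-\sigma}\norm e^\sigma .
\]
Now use $\Psi(0)\le\Psi(r)$.
\end{proof}

The next proof exchanges two sequences across a cutoff function, a familiar device in the calculus of variations.

\begin{Lemma}[Two sweeps]\label{lem:sweep}
Suppose that Assumption~\ref{ass:smooth} holds. Let $z_0,\dots,z_n\in\Xcal$ be arbitrary, and let $b$ and $x$ be the results of the two sweeps in Algorithm~\ref{alg:window}. For every $y\in\Xcal^{\{0,\dots,nm\}}$,
\[
F(x)\le F(y)+10S\,nm^{1-\sigma}.
\]
\end{Lemma}
\begin{proof}
Let $\theta_t=\sin^2(\pi t/(2m))$. It equals $0$ at the even multiples of $m$ and $1$ at the odd multiples. Define
\[
p_t=\theta_tb_t+(1-\theta_t)y_t,\qquad q_t=(1-\theta_t)b_t+\theta_ty_t .
\]
Then $q$ is feasible in the first sweep and $p$ is feasible in the second. So $F(b)\le F(q)$ and $F(x)\le F(p)$, and therefore
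\begin{equation}\label{eq:exchange}
F(x)\le F(p)+F(q)-F(b).
\end{equation}
By convexity, $f_t(p_t)+f_t(q_t)\le f_t(b_t)+f_t(y_t)$.

To bound the switching costs, fix $t$ and put
\[
\vartheta=\frac{\theta_t+\theta_{t+1}}2\in(0,1),\qquad e=\Delta\theta_t\cdot\frac{(b_t-y_t)+(b_{t+1}-y_{t+1})}2 .
\]
Then $\norm e\le|\Delta\theta_t|$, and
\[
\Delta p_t=\vartheta\Delta b_t+(1-\vartheta)\Delta y_t+e,\qquad
\Delta q_t=(1-\vartheta)\Delta b_t+\vartheta\Delta y_t-e .
\]
Factoring the difference of the squared sines gives
\[
|\Delta\theta_t|\le\frac\pi{2m}\big(\sqrt{\theta_t}+\sqrt{\theta_{t+1}}\big)\le\frac\pi m\sqrt\vartheta .
\]
The same argument with cosines gives $|\Delta\theta_t|\le\frac\pi m\sqrt{1-\vartheta}$. So $\norm e\le\frac\pi m\sqrt{\tau/2}$, where $\tau=2\min\{\vartheta,1-\vartheta\}\le1$. The error term in Lemma~\ref{lem:swap} is then at most
\[
2S(\pi/\sqrt2)^\sigma\,\tau^{1-\sigma/2}m^{-\sigma}\le\pi^2Sm^{-\sigma}.
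\]
Summing over the $nm$ steps gives $F(p)+F(q)\le F(b)+F(y)+10Snm^{1-\sigma}$. Substitute this in \eqref{eq:exchange}.
\end{proof}

For the lower bound, put $K=1+D$ and $\nu=T/K\in(0,T]$. For an integer $V\ge1$, define
\[
\rho(V)=V^{-\sigma}\min\{1,V/\nu\}^{\sigma/2},\qquad \Gamma(V)=V^{-\sigma}\min\{1,V/\nu\}^{(\sigma-1)/2}.
\]
Note that $T\rho(V)=\Lambda(T,K,V)$.

\begin{Lemma}\label{lem:hard}
There is an absolute constant $c_0>0$ with the following property. For every integer $1\le V\le T/2$, there is a finitely supported distribution on sequences of affine $\Gamma(V)$-Lipschitz losses under which every $A\in\Acal_V$ has $\EE\Rcal_D^A\ge c_0T\rho(V)$. If $V=\lfloor T/2\rfloor$ and these losses are multiplied by $\alpha\in(0,1]$, then every $A\in\Acal_V$ has $\EE\Rcal_D^A\ge\alpha c_0T\rho(V)$.
\end{Lemma}
\begin{proof}
\emph{Parameters.} Let $N=\lfloor T/(2V)\rfloor\ge T/(4V)$ and $k_0=128^2$. Put
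\[
J=\max\big\{1,\lfloor\min\{K,N/(2k_0)\}\rfloor\big\},\qquad k=\lfloor N/(2J-1)\rfloor .
\]
If $J=1$ then $k=N\ge1$, and if $J\ge2$ then $k\ge k_0$. Since $\max\{1,\lfloor r\rfloor\}\ge r/2$ for $r\ge0$, we have
\begin{equation}\label{eq:Jk}
\frac{\min\{K,T/V\}}{16k_0}\le J\le K,\qquad Jk\ge\frac N4\ge\frac T{16V}.
\end{equation}
Set
\[
\delta=\frac1{8\sqrt k},\qquad \omega=(2V)^{1-\sigma},\qquad \epsilon=\frac{\omega\delta^{\sigma-1}}V=V^{-\sigma}(256k)^{-(\sigma-1)/2}.
\]
By \eqref{eq:Jk}, $256k\ge\max\{1,\nu/V\}$. Hence $\epsilon\le\Gamma(V)$.

\emph{Losses.} Choose $u_+,u_-\in\Xcal$ at distance $1$. A norming functional of $u_+-u_-$ gives a $1$-Lipschitz affine function $\xi$ with $\xi(u_\pm)=\pm\frac12$.

Divide the first $2Vk(2J-1)\le T$ rounds into $2J-1$ groups, each made of $k$ blocks of $2V$ rounds. Call the $J$ odd-numbered groups, and their blocks, \emph{active}. Each active block receives an independent uniform sign $s\in\{-1,1\}$. Its first $V$ losses are zero, and its last $V$ losses equal $\epsilon s\xi$. All other losses are zero.

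\emph{Cost of the method.} Consider an active block with first round $t_0$ and sign $s$. The window at time $t_0$ contains only zero losses, so $x_{t_0}$ is independent of $s$. Let $M$ be the path length of the method inside the block. By Jensen's inequality, its switching cost inside the block is at least $\omega M^\sigma$. Its operating cost there is at least $\epsilon V(s\xi(x_{t_0})-M)$. The expected cost of the block is thus at least
\[
\omega\,\EE\big[M^\sigma-\delta^{\sigma-1}M\big]\ge-\omega\delta^\sigma,
\]
as one sees by separating the cases $M\ge\delta$ and $M<\delta$. All remaining costs are nonnegative, so
\[
\EE\cost(x)\ge-Jk\omega\delta^\sigma=-J\omega\delta^{\sigma-1}\sqrt k/8 .
\]

\emph{Cost of a comparator.} Let $Z$ be the sum of the $k$ signs of an active group. Since $\EE Z^2=k$ and $\EE Z^4\le3k^2$, H\"older's inequality gives
\[
\EE|Z|\ge(\EE Z^2)^{3/2}(\EE Z^4)^{-1/2}\ge\sqrt k/2 .
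\]
During this group, let $y$ stay at the better of $u_+$ and $u_-$. Its operating cost there is $-\frac12\omega\delta^{\sigma-1}|Z|$. During each inactive group, let $y$ move to its next position in $2Vk$ equal steps, at a cost of at most $(2Vk)^{1-\sigma}=\omega k^{1-\sigma}$. After the last group it does not move. Then $P(y)\le J-1\le D$, and
\[
\EE\cost(y)\le-J\omega\delta^{\sigma-1}\sqrt k/4+(J-1)\omega k^{1-\sigma}.
\]

\emph{Regret.} Since $\delta^{\sigma-1}\sqrt k\ge k^{1-\sigma/2}/8$,
\[
\EE\Rcal_D^A\ge\omega\Big(\frac{Jk^{1-\sigma/2}}{64}-(J-1)k^{1-\sigma}\Big)\ge\frac{\omega Jk^{1-\sigma/2}}{128}.
\]
The last step holds because either $J=1$ or $k^{-\sigma/2}\le k_0^{-1/2}=1/128$. Write $Jk^{1-\sigma/2}=J^{\sigma/2}(Jk)^{1-\sigma/2}$ and apply \eqref{eq:Jk}. For an absolute constant $c_0>0$, we obtain
\[
\EE\Rcal_D^A\ge c_0V^{1-\sigma}\min\{K,T/V\}^{\sigma/2}(T/V)^{1-\sigma/2}=c_0T\rho(V).
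\]

If $V=\lfloor T/2\rfloor$, then $N=J=1$ and $y$ is constant. Multiplying the losses by $\alpha$ then multiplies $\cost(y)$ by $\alpha$. The new cost of any sequence is at least $\alpha$ times its old cost, because switching costs are nonnegative. This proves the last claim.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:md}:}
\begin{proof}
Let $\delta=\sqrt{Q/T}$, so that $1/\gamma=L+2\delta^{\sigma-2}$. Let $g_t(u)=\ip{\nabla f_t(x_{t-1}),u}$, and take $y$ with $P(y)\le D$. By smoothness and convexity,
\[
f_t(x_t)-f_t(y_t)\le g_t(x_t)-g_t(y_t)+\frac L2\norm{x_t-x_{t-1}}^2 .
\]
Together with Lemma~\ref{lem:scalar}(i), this gives
\[
f_t(x_t)-f_t(y_t)+\norm{x_t-x_{t-1}}^\sigma\le g_t(x_t)-g_t(y_t)+\frac1{2\gamma}\norm{x_t-x_{t-1}}^2+\delta^\sigma .
\]
Sum over $t$ and apply Lemma~\ref{lem:prox}. Since the switching cost of $y$ is nonnegative,
\[
\cost(x)-\cost(y)\le Q/\gamma+T\delta^\sigma=LQ+3T^{1-\sigma/2}Q^{\sigma/2}.\qedhere
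\]
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:base}:}
\begin{proof}
Since $1\le K\le T$, the grid contains an index $k$ with $2^k\le\sqrt K<2^{k+1}$. Put $\delta=\sqrt{\kappa K/T}$, so that $\delta/2\le\delta_k\le\delta$. Lemma~\ref{lem:scalar}(i) gives $2r^\sigma\le r^2/(2\gamma_k)+2\delta_k^\sigma$ for all $r\ge0$. By Lemma~\ref{lem:prox},
\begin{equation}\label{eq:expert}
\sum_{t=1}^T\big(\ell_t^k-f_t(y_t)\big)\le4\delta_k^{\sigma-2}\kappa K+2T\delta_k^\sigma\le10T\delta^\sigma=10T^{1-\sigma/2}(\kappa K)^{\sigma/2}.
\end{equation}

Next we compare the averaged decisions with those of index $k$. Let $\tau_t=\frac12\sum_i|w_t^i-w_{t-1}^i|$. We have
\[
x_t-x_{t-1}=\sum_iw_t^i(x_t^i-x_{t-1}^i)+\sum_i(w_t^i-w_{t-1}^i)x_{t-1}^i .
\]
The last sum is $\tau_t$ times a difference of two points of $\Xcal$, so its norm is at most $\tau_t$. By convexity and $(r+s)^\sigma\le2r^\sigma+2s^\sigma$,
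\begin{equation}\label{eq:mix}
f_t(x_t)+\norm{x_t-x_{t-1}}^\sigma\le\sum_iw_t^i\ell_t^i+2\tau_t^\sigma .
\end{equation}
By the update rule, $\beta\ell_t^i+\ln(w_t^i/w_{t-1}^i)$ does not depend on $i$. Hence
\[
\beta\Big(\sum_iw_t^i\ell_t^i-\ell_t^k\Big)=\ln\frac{w_t^k}{w_{t-1}^k}-\sum_iw_t^i\ln\frac{w_t^i}{w_{t-1}^i}\le\ln\frac{w_t^k}{w_{t-1}^k}-2\tau_t^2,
\]
where the last step is Pinsker's inequality. Lemma~\ref{lem:scalar}(i) with parameter $T^{-1/2}$ gives $2\tau_t^\sigma\le2\tau_t^2/\beta+2T^{-\sigma/2}$. Substitute both bounds in \eqref{eq:mix} and sum over $t$:
\[
\cost(x)-\sum_{t=1}^T\ell_t^k\le T^{1-\sigma/2}\Big(\ln\frac1{w_0^k}+2\Big)\le3T^{1-\sigma/2}K^{\sigma/2}.
\]
Here we used $\ln(1/w_0^k)\le(k+1)\ln2\le2^k\le K^{\sigma/2}$. Adding \eqref{eq:expert} and using $\kappa\ge1$ proves the theorem.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:window}:}
\begin{proof}
Suppose first that $W\le3$. Theorem~\ref{thm:base} bounds the regret by $13\kappa^{\sigma/2}T(K/T)^{\sigma/2}$. Part (a) follows from $W^{\sigma/2}\le3$. Part (b) follows from $K\le T$ and $W^\sigma\le9$.

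Now let $W\ge4$. Then $m\ge W/7$, $T\ge4m$ and $n\le T/m+2$. Hence $n+1\le2T/m$ and $nm\le3T/2$. Extend $y$ by $y_0=y_1$ and by $y_t=y_T$ for $t>T$. This keeps $P(y)$ unchanged and gives $F(y)=\cost(y)$. Since $\cost(x)\le F(x)$, it suffices to bound $F(x)-F(y)$.

(a) Let $\tilde x$ be given by Lemma~\ref{lem:glue}(ii) for the points $z_j$ of the algorithm. It is feasible in the first sweep, and $b$ is feasible in the second. So $F(x)\le F(b)\le F(\tilde x)$. Apply Theorem~\ref{thm:base} to the losses $h_0,\dots,h_n$ and the comparator $(y_{jm})_{j=0}^n$, whose path length is at most $P(y)$. With both parts of Lemma~\ref{lem:glue}, we get
\begin{align*}
F(x)&\le\lambda\sum_{j=0}^nh_j(y_{jm})+13\lambda(n+1)^{1-\sigma/2}(\kappa K)^{\sigma/2}\\
&\le F(y)+8\lambda K+13\sqrt2\,\lambda(T/m)^{1-\sigma/2}(\kappa K)^{\sigma/2}.
\end{align*}
Since $K\le T/W\le T/m$, we have $K\le(T/m)^{1-\sigma/2}K^{\sigma/2}$. Therefore
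\[
F(x)-F(y)\le27\kappa^{\sigma/2}T^{1-\sigma/2}(K/m)^{\sigma/2}\le189\,\kappa^{\sigma/2}T^{1-\sigma/2}(K/W)^{\sigma/2}.
\]

(b) By Lemma~\ref{lem:sweep}, $F(x)-F(y)\le15STm^{-\sigma}\le735\,ST/W^\sigma$.

For the last statement, use (a) when $K\le T/W$ and (b) otherwise, with $\kappa=S=1$. Then note that $\Lambda$ is nondecreasing in $K$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}:}
\begin{proof}
Let $\psi(r)=\min\{r,(r/\nu)^{\sigma/(\sigma+1)}\}$. With $R=1$, the minimum in \eqref{eq:full} equals $T\min\{\rho(W),\psi(G)\}$. The function $\psi$ is increasing, and $\psi(\alpha r)\ge\alpha\psi(r)$ for $\alpha\in(0,1]$. Moreover,
\begin{equation}\label{eq:psi}
\psi(\Gamma(V))=\rho(V).
\end{equation}
Indeed, if $V\le\nu$, then $(\Gamma(V)/\nu)^{\sigma/(\sigma+1)}=(V\nu)^{-\sigma/2}=\rho(V)\le\Gamma(V)$. If $V\ge\nu$, then $(\Gamma(V)/\nu)^{\sigma/(\sigma+1)}\ge V^{-\sigma}=\Gamma(V)=\rho(V)$.

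A method in $\Acal_W$ belongs to $\Acal_V$ for every $V\ge W$. Its worst-case expected regret is at least its expected regret under any distribution on losses. We distinguish two cases.

Suppose that some integer $V\in[W,T/2]$ has $\Gamma(V)\le G$, and take the smallest one. Lemma~\ref{lem:hard} gives $\Rcal^\ast\ge c_0T\rho(V)$. If $V=W$, we are done. Otherwise $\Gamma(V)\ge\Gamma(V-1)/4>G/4$, and \eqref{eq:psi} gives $\rho(V)\ge\psi(G)/4$.

Suppose that there is no such integer. Take $V=\lfloor T/2\rfloor\ge T/3\ge\nu/3$, and multiply the losses of Lemma~\ref{lem:hard} by $\alpha=G/\Gamma(V)<1$. They become $G$-Lipschitz, and
\[
\Rcal^\ast\ge\alpha c_0T\rho(V)=c_0TG\min\{1,V/\nu\}^{1/2}\ge c_0T\psi(G)/\sqrt3 .
\]

This proves \eqref{eq:full} with $c=c_0/4$. Finally, $\Gamma(W)\le1$ and \eqref{eq:psi} give $\psi(G)\ge\min\{1,G\}\psi(1)\ge\min\{1,G\}\rho(W)$. This is the last claim of the theorem.
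\end{proof}

\noindent\textbf{Proof of Corollary~\ref{cor:minimax}:}
\begin{proof}
By Theorem~\ref{thm:lower}, it suffices to attain each entry of the minimum up to an absolute factor. Theorem~\ref{thm:window} attains the first, which settles the case $G=\infty$. Let $G$ be finite. A method that never moves has regret at most $GT$, which is the third entry.

For the second entry, play $x_t=\argmin_{u\in\Xcal}f_t(u)+\frac1{2\gamma}\norm{u-x_{t-1}}^2$. Comparing $x_t$ with $x_{t-1}$ gives
\[
\frac1{2\gamma}\norm{x_t-x_{t-1}}^2\le f_t(x_{t-1})-f_t(x_t)\le G\norm{x_t-x_{t-1}},
\]
so $\norm{x_t-x_{t-1}}\le2\gamma G$. By Lemma~\ref{lem:prox}, the regret is at most $K/\gamma+4T(\gamma G)^\sigma$, where $K=1+D$. For $\gamma=(K/(TG^\sigma))^{1/(\sigma+1)}$, this equals $5T^{\frac1{\sigma+1}}(GK)^{\frac\sigma{\sigma+1}}$.
\end{proof}

\end{document}
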